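\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\F}{\mathbb{F}}

\title{A Short Proof of the Optimal Ratios\\ of Multiple Threshold Schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the sharing of several statistically independent secrets among $N$ participants, where each secret has its own threshold between $2$ and $N$. Wu, Liu and Kang determined the optimal average information ratio, randomness ratio and average randomness ratio under both the strong (joint) and the weak (individual) secure condition. They also determined the information ratio under the strong condition and, in three cases, under the weak one. We give a short, self-contained proof of all these results.

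The proof has one converse and one construction. Averaging the chain rule over all orders of the participants attaches to each scheme $N$ non-negative numbers that obey two kinds of linear constraints. Every integer solution of these constraints is realized, over a sufficiently large finite field, by a chain of polynomials in which the unused values of one polynomial are the top coefficients of the next.

Each ratio then follows from a few lines of arithmetic. The same argument gives the information ratio under the weak secure condition for every structure, including those that were left open.
\end{abstract}

\section{Introduction}

In a threshold scheme, a dealer splits a secret into $N$ shares so that any $t$ of them determine it and any $t-1$ are independent of it \cite{shamir}. Two costs of such a scheme are usually measured against the length of the secret: the length of the shares \cite{stinson} and the randomness spent by the dealer \cite{blundo}.

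With several secrets, there are two natural meanings of security. The strong secure condition hides jointly all the secrets that a coalition is not entitled to. The weak secure condition hides each of them separately. For independent secrets, De Santis and Masucci \cite{desantis} showed that under the strong condition nothing is gained over sharing the secrets one by one. Under the weak condition, secrets with a common threshold can be packed into one polynomial \cite{mceliece,karnin}, but Herranz, Ruiz and S\'aez \cite{herranz} showed that the costs of distinct thresholds still add up.

The closest work is that of Wu, Liu and Kang \cite{wlk}, who considered four ratios for arbitrary thresholds. Their main result, Theorems 3--8 and Table I of \cite{wlk}, gives all four under both conditions, except that the weakly secure information ratio is found in three cases only. Under the weak condition their converse uses five families of entropy inequalities, derived through auxiliary structures. Their schemes combine several generator matrices, one of which is verified by means of Schur polynomials.

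In this paper we prove that whole result from two statements. Theorem~\ref{thm:conv} shows that every scheme gives a solution of a small linear system. Theorem~\ref{thm:ach} shows that every integer solution gives a scheme. The first uses only the chain rule and the fact that conditioning reduces entropy. The second uses only polynomial interpolation. No result of \cite{wlk} is assumed. Our Theorems 3--8 correspond to the theorems with the same numbers there, and Theorem~\ref{thm:sigma} removes the restriction to three cases. To our knowledge its general formula is new.

Both arguments use known ideas. Averaging entropies over subsets goes back to Han \cite{han}. The differences we take are the coordinates of a symmetric polymatroid with respect to the uniform matroids (see \cite{chen}), and a related symmetrization is used for non-perfect secret sharing in \cite{farras}. Guo, Tian, Liu and Yeung \cite{guo} study weakly secure multilevel coding with one message per level. They use Han-type inequalities, and they let one message serve as key material for another. Feeding values of one polynomial into the coefficients of the next appears in the recursive scheme of Parakh and Kak \cite{parakh}, and re-sharing the top coefficients of a polynomial appears in communication efficient secret sharing \cite{huang}. Our contribution is a linear system for the present problem on which the averaging bound and a polynomial chain meet exactly.

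\section{Problem formulation}

\subsection{System model}

Let $[N]=\{1,\dots,N\}$. A structure $(N,\T)$ consists of the number of participants and a non-empty array $\T$ of thresholds in $\{2,\dots,N\}$, one for each secret. We index the secrets by their thresholds. For $t\in[N]$, let $m_t\ge0$ be the number of secrets of threshold $t$, and let $\cS_t=(S_{t,1},\dots,S_{t,m_t})$ list them. Put
\[
D=\{t:m_t>0\},\qquad K=|D|,\qquad |\T|=\sum_t m_t .
\]
In the notation of \cite{wlk}, $D=\{t_1>\dots>t_K\}$ and $m_{t_k}=|T_k|$. The shares are $P_1,\dots,P_N$, and $P_A=(P_i)_{i\in A}$. All random variables take finitely many values.

\begin{Definition}[Multiple Threshold Scheme]\normalfont
An $(N,\T)$ scheme is a joint distribution of secrets and shares in which the secrets are mutually independent and, for every $t$, the decodable condition and the chosen secure condition hold.
\begin{enumerate}
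\item Decodable condition: if $|A|\ge t$, then $P_A$ determines $(\cS_1,\dots,\cS_t)$.
\item Strong secure condition: if $|A|<t$, then $P_A$ is independent of $(\cS_t,\dots,\cS_N)$.
\item Weak secure condition: if $|A|<t$, then $P_A$ is independent of $S_{t,j}$ for each $j\in[m_t]$.
\end{enumerate}
\end{Definition}

The strong condition implies the weak one. Write
\[
s_{t,j}=H(S_{t,j}),\qquad s_{\min}=\min_{t,j}s_{t,j},\qquad M_t=\sum_j s_{t,j},\qquad M=\sum_t M_t .
\]
The information ratio, the randomness ratio and their average versions are
\[
\sigma=\frac{\max_iH(P_i)}{s_{\min}},\quad
\tau=\frac{H(P_{[N]})-M}{s_{\min}},\quad
\tilde\sigma=\frac{\frac1N\sum_iH(P_i)}{M/|\T|},\quad
\tilde\tau=\frac{H(P_{[N]})-M}{M/|\T|}.
\]
We write $\sigma_{N,\T}$, $\tau_{N,\T}$, $\tilde\sigma_{N,\T}$ and $\tilde\tau_{N,\T}$ for their infima over all $(N,\T)$ schemes for which the denominator is positive.

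\subsection{Lower bound}

Consider non-negative real vectors $a=(a_1,\dots,a_N)$ and $s=(s_{t,j})$, with $s_{\min}$, $M_t$ and $M$ defined from $s$ as above. Put
\[
\alpha=\sum_{t=1}^N a_t,\qquad r_t=\sum_{i\le t}(ia_i-M_i)\quad(0\le t\le N).
\]

\begin{Definition}[Admissible Pair]\normalfont
The pair $(a,s)$ is \emph{admissible} if
\begin{align}
s_{t,j}&\le a_t &&\text{for all } t,j,\label{eq:A1}\\
r_t&\ge0 &&\text{for all } t.\label{eq:A2}
\end{align}
It is \emph{strongly admissible} if $M_t\le a_t$ for all $t$. This implies \eqref{eq:A1} and \eqref{eq:A2}.
\end{Definition}

\begin{Theorem}\label{thm:conv}
For every weakly secure $(N,\T)$ scheme with secret entropies $s$, there is an admissible pair $(a,s)$ with
\[
\frac1N\sum_iH(P_i)=\sum_ta_t,\qquad H(P_{[N]})=\sum_t ta_t .
\]
If the scheme is strongly secure, the pair is strongly admissible.
\end{Theorem}
\begin{IEEEproof}
We reveal the shares in a random order, and let $a_t$ be the drop in mean conditional entropy from the $t$-th share to the next. The details are in Appendix~\ref{app:conv}.
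\end{IEEEproof}

\begin{Remark}\normalfont
One can think of a layer $t$ that costs each participant $a_t$ symbols and stores $ta_t$ symbols. Condition \eqref{eq:A1} says that this layer can hide a secret of length at most $a_t$ from $t-1$ participants. Condition \eqref{eq:A2} says that the secrets of threshold at most $t$ fit into the first $t$ layers, with $r_t$ symbols to spare.
\end{Remark}

\subsection{Linear scheme}

A scheme is \emph{linear} over $\F_q$ if its secrets and shares are linear functions of a uniform random vector over $\F_q$. For such schemes we take logarithms to base $q$.

Let $(a,s)$ be an admissible pair of integer vectors, and let $q\ge2N\alpha$ be a prime power. Choose independent uniform polynomials $f_1,\dots,f_N\in\F_q[x]$ with $\deg f_t<ta_t$, so that $f_t=0$ if $a_t=0$. We build polynomials $g_t$ and vectors $R_t\in\F_q^{r_t}$, starting from the empty vector $R_0$. For $t=1,\dots,N$, read $R_{t-1}$ as the coefficient list of a polynomial of degree less than $r_{t-1}$, and set
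\begin{equation}\label{eq:chain}
g_t(x)=f_t(x)+x^{ta_t}R_{t-1}(x).
\end{equation}
Thus $g_t$ has $ta_t+r_{t-1}=M_t+r_t$ coefficients. Evaluate it at $Na_t+M_t+r_t$ fixed distinct points of $\F_q$, which is possible because this number is at most $2N\alpha$. Distribute the values as follows:
\begin{itemize}
\item each participant receives $a_t$ of them;
\item each secret $S_{t,j}$ is defined to be a further $s_{t,j}$ of them;
\item the remaining $r_t$ values form $R_t$.
\end{itemize}

\begin{Theorem}\label{thm:ach}
For every admissible integer pair $(a,s)$ and prime power $q\ge2N\alpha$, this construction is a weakly secure linear $(N,\T)$ scheme with
\[
H(S_{t,j})=s_{t,j},\qquad H(P_i)=\sum_ta_t\ \ (i\in[N]),\qquad H(P_{[N]})=\sum_t ta_t .
\]
If the pair is strongly admissible, the scheme is strongly secure.
\end{Theorem}
\begin{IEEEproof}
Each system condition follows from interpolation. The details are in Appendix~\ref{app:ach}.
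\end{IEEEproof}

\begin{Remark}\normalfont
For example, take $N=3$, $m_2=1$, $m_3=4$, $a=(0,1,1)$ and all $s_{t,j}=1$. Then $g_2$ is a random line, and $S_{2,1}$ and $R_2$ are two of its values. The other four secrets are values of the cubic $g_3=f_3+R_2x^3$. Each participant holds one value of $g_2$ and one of $g_3$.
\end{Remark}

Attach to an admissible pair the four quantities
\begin{equation}\label{eq:ratios}
\sigma=\frac{\alpha}{s_{\min}},\qquad \tau=\frac{r_N}{s_{\min}},\qquad
\tilde\sigma=\frac{|\T|\,\alpha}{M},\qquad \tilde\tau=\frac{|\T|\,r_N}{M},
\end{equation}
each defined when its denominator is positive.

\begin{Corollary}\label{cor:red}
A lower bound on one of the quantities \eqref{eq:ratios} over all admissible pairs holds for the corresponding ratio of all weakly secure schemes. The values \eqref{eq:ratios} of any rational admissible pair are attained by a weakly secure linear scheme. The same statements hold for strongly admissible pairs and strongly secure schemes.
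\end{Corollary}
\begin{IEEEproof}
For the first claim, use Theorem~\ref{thm:conv}, the identity $r_N=\sum_t ta_t-M$, and the fact that the largest share entropy is at least the mean. For the second, clear denominators and use Theorem~\ref{thm:ach}. Scaling changes neither admissibility nor \eqref{eq:ratios}.
\end{IEEEproof}

From now on we work only with pairs. Two kinds will recur.
\begin{itemize}
\item The pair $U$ has all $s_{t,j}=1$ and $a_t=m_t$. It is strongly admissible.
\item For $t\in D$, the pair $E_t$ has $a_t=1$ and gives length $1$ to $\min(t,m_t)$ secrets of threshold $t$. All its other entries are $0$. It is admissible.
\end{itemize}

\begin{Remark}\normalfont
As in \cite{wlk}, some secrets may be constant when an average ratio is considered. Forbidding this does not change the infima. Adding $\varepsilon U$ to a pair preserves (strong) admissibility and makes all lengths positive, and we can let the rational number $\varepsilon>0$ tend to $0$.
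\end{Remark}

\section{(Average) information ratio}

\subsection{Strong secure}

\begin{Theorem}\label{thm:strongsigma}
Under the strong secure condition, $\sigma_{N,\T}=\tilde\sigma_{N,\T}=|\T|$.
\end{Theorem}
\begin{IEEEproof}
Summing $a_t\ge M_t$ gives $\alpha\ge M\ge|\T|s_{\min}$. The pair $U$ gives equality throughout.
\end{IEEEproof}

\subsection{Weak secure}

Put $\mu=\max_t\min(t,m_t)$. Define $B_0=0$ and, for $t\in[N]$,
\begin{equation}\label{eq:B}
B_t=\begin{cases}\max(B_{t-1}+t,\ m_1+\dots+m_t),&t\in D,\\ B_{t-1},&t\notin D.\end{cases}
\end{equation}
By induction, $B_t\ge m_1+\dots+m_t$ for every $t$.

\subsubsection{Converse}

\begin{Lemma}\label{lem:mu}
Every admissible pair satisfies $M\le\mu\alpha$.
\end{Lemma}
\begin{IEEEproof}
Since $r_\mu\ge0$, we have $\sum_{t\le\mu}M_t\le\sum_{t\le\mu}ta_t\le\mu\sum_{t\le\mu}a_t$. For $t>\mu$, the definition of $\mu$ forces $m_t\le\mu$, so $M_t\le\mu a_t$ by \eqref{eq:A1}. Add these inequalities.
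\end{IEEEproof}

\begin{Lemma}\label{lem:B}
Every admissible pair with $s_{\min}=1$ satisfies $\alpha\ge\sum_{t=1}^N(B_t-B_{t-1})/t$.
\end{Lemma}
\begin{IEEEproof}
Let $C_t=\sum_{i\le t}ia_i$, which is non-decreasing in $t$. For $t\in D$, condition \eqref{eq:A1} gives $C_t\ge C_{t-1}+t$, and \eqref{eq:A2} gives $C_t\ge m_1+\dots+m_t$. Hence $C_t\ge B_t$ for all $t$, by induction. Finally,
\[
\alpha=\sum_{t=1}^N\frac{C_t-C_{t-1}}t=\frac{C_N}N+\sum_{t=1}^{N-1}\frac{C_t}{t(t+1)}
\]
is increasing in each $C_t$.
\end{IEEEproof}

\subsubsection{Achievability}

\begin{Theorem}\label{thm:avsigma}
Under the weak secure condition,
\[
\tilde\sigma_{N,\T}=\frac{|\T|}{\max_{t\in D}\min(t,m_t)} .
\]
\end{Theorem}
\begin{IEEEproof}
Lemma~\ref{lem:mu} gives the lower bound. It is attained by $E_t$ for a $t$ with $\min(t,m_t)=\mu$.
\end{IEEEproof}

\begin{Theorem}\label{thm:sigma}
Under the weak secure condition, for every structure $(N,\T)$,
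\[
\sigma_{N,\T}=\sum_{t\in D}\frac{B_t-B_{t-1}}t ,
\]
where $B_t$ is given by \eqref{eq:B}. In particular:
\begin{enumerate}
\item If $m_t\le t$ for all $t\in D$, then $\sigma_{N,\T}=K$.
\item If $m_t\ge t$ for all $t\in D$, then $\sigma_{N,\T}=\sum_{t\in D}m_t/t$.
\item If $u$ is the only threshold with $m_u>u$, then
\[
\sigma_{N,\T}=\max\Bigl(K,\ K-1+\frac{m_u}u+\frac1u\sum_{t\in D,\,t<u}(m_t-t)\Bigr).
\]
\end{enumerate}
\end{Theorem}
\begin{IEEEproof}
Lemma~\ref{lem:B} gives the lower bound after scaling. To attain it, take all $s_{t,j}=1$ and $a_t=(B_t-B_{t-1})/t$. Then $a_t\ge1$ for $t\in D$, and $r_t=B_t-(m_1+\dots+m_t)\ge0$ for all $t$, so the pair is admissible.

If $t\in D$ and $m_t\le t$, the first entry in \eqref{eq:B} attains the maximum, so $t$ contributes exactly $1$ to the sum. This gives case 1. In case 3 it shows that $B_{u-1}=\sum_{t\in D,\,t<u}t$, and hence
\[
B_u-B_{u-1}=\max\Bigl(u,\ m_u+\sum_{t\in D,\,t<u}(m_t-t)\Bigr),
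\]
as required. In case 2, induction gives $B_t=m_1+\dots+m_t$.
\end{IEEEproof}

\begin{Remark}\normalfont
The three cases are those of \cite[Theorem 5]{wlk}. For a structure outside them, take $N=4$ and $(m_2,m_3,m_4)=(3,4,1)$. Then $(B_2,B_3,B_4)=(3,7,11)$ and $\sigma_{N,\T}=\frac32+\frac43+1=\frac{23}6$. The best of the three general lower bounds on $\sigma_{N,\T}$ stated in \cite{wlk} is $\frac{11}3$ here.
\end{Remark}

\section{(Average) randomness ratio}

\subsection{Strong secure}

\begin{Theorem}\label{thm:strongtau}
Under the strong secure condition,
\[
\tau_{N,\T}=\sum_{t\in D}(t-1)m_t,\qquad \tilde\tau_{N,\T}=|\T|\,(\min D-1).
\]
\end{Theorem}
\begin{IEEEproof}
From $a_t\ge M_t$ we get $r_N\ge\sum_t(t-1)M_t$. This sum is at least $s_{\min}\sum_t(t-1)m_t$, and also at least $(\min D-1)M$. The pair $U$ attains the first bound. For the second, take $a_t=s_{t,1}=1$ at $t=\min D$ and all other entries $0$.
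\end{IEEEproof}

\subsection{Weak secure}

Put $\lambda=\max\bigl(0,\min_{t\in D}(t-m_t)/m_t\bigr)$. Let $u$ be the largest threshold with $m_u>u$, and let $u=0$ if there is none.

\subsubsection{Converse}

\begin{Lemma}\label{lem:rand}
Every admissible pair satisfies
\[
r_N\ge\lambda M\qquad\text{and}\qquad r_N\ge s_{\min}\sum_{t\in D,\,t>u}(t-m_t).
\]
\end{Lemma}
\begin{IEEEproof}
By \eqref{eq:A1}, $M_t\le m_ta_t$. If $\lambda=0$, the first bound is \eqref{eq:A2}. Otherwise $ta_t-M_t\ge(t/m_t-1)M_t\ge\lambda M_t$ for each $t\in D$, and we sum over $t$. For the second bound, $r_u\ge0$ gives
\[
r_N\ge\sum_{t>u}(ta_t-M_t)\ge\sum_{t\in D,\,t>u}(t-m_t)a_t .
\]
In each term of the last sum, $t-m_t\ge0$ and $a_t\ge s_{\min}$.
\end{IEEEproof}

\subsubsection{Achievability}

\begin{Theorem}\label{thm:avtau}
Under the weak secure condition,
\[
\tilde\tau_{N,\T}=|\T|\cdot\max\Bigl(0,\ \min_{t\in D}\frac{t-m_t}{m_t}\Bigr).
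\]
\end{Theorem}
\begin{IEEEproof}
Lemma~\ref{lem:rand} gives the lower bound. The pair $E_t$ has $r_N/M=\max(0,(t-m_t)/m_t)$, and the minimum of this over $t\in D$ is $\lambda$.
\end{IEEEproof}

\begin{Theorem}\label{thm:tau}
Under the weak secure condition,
\[
\tau_{N,\T}=\sum_{t\in D,\,t>u}(t-m_t),
\]
where $u$ is the largest threshold with $m_u>u$, or $u=0$ if there is none.
\end{Theorem}
\begin{IEEEproof}
Lemma~\ref{lem:rand} gives the lower bound. For the upper bound we first arrange that $r_u=0$, which is automatic if $u=0$. If $u>0$, copy the entries of $U$ for $t<u$, so that $r_t\ge0$ there, and put
\[
s_{u,j}=r_{u-1}+1\quad(j\in[m_u]),\qquad a_u=\frac{M_u-r_{u-1}}u .
\]
Then $r_u=0$. Moreover $m_u\ge u+1$ gives $M_u-r_{u-1}\ge u(r_{u-1}+1)$, so \eqref{eq:A1} holds at $u$.

For $t>u$, take $a_t=s_{t,j}=1$ if $t\in D$ and $a_t=0$ otherwise. Each such $t\in D$ adds $t-m_t\ge0$ to the running sum $r_t$. The pair is therefore admissible, $s_{\min}\ge1$, and $r_N$ equals the stated sum.
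\end{IEEEproof}

\section{Conclusions and future direction}

Table~\ref{tab} collects the results. It contains every entry of \cite[Table I]{wlk}, and it settles the entry listed there as unknown.

\begin{table}[ht]
\centering
\caption{Optimal ratios for independent secrets, for every structure $(N,\T)$}\label{tab}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|c|c|}
\hline
&strong&weak\\\hline
$\tilde\sigma_{N,\T}$&$|\T|$&$|\T|/\max_{t\in D}\min(t,m_t)$\\\hline
$\sigma_{N,\T}$&$|\T|$&$\sum_{t\in D}(B_t-B_{t-1})/t$\\\hline
$\tilde\tau_{N,\T}$&$|\T|(\min D-1)$&$|\T|\max(0,\min_{t\in D}(t-m_t)/m_t)$\\\hline
$\tau_{N,\T}$&$\sum_{t\in D}(t-1)m_t$&$\sum_{t\in D,\,t>u}(t-m_t)$\\\hline
\end{tabular}
\end{table}

Our converse controls the mean share entropy, and our schemes give all participants equal shares. This suffices for the four ratios. It does not describe the possible vectors $(H(P_1),\dots,H(P_N))$ with unequal entries, about which the auxiliary inequalities of \cite{wlk} give further information. Describing that region is a natural next problem.

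\appendices
\section{Proofs for problem formulation}

\subsection{Proof of Theorem \ref{thm:conv}}\label{app:conv}

For a tuple $X$ of secrets and $i\in[N]$, define
\[
d_i(X)=\frac1{N!}\sum_\pi H\bigl(P_{\pi(i)}\mid P_{\pi(1)},\dots,P_{\pi(i-1)},X\bigr),
\]
where $\pi$ runs over the permutations of $[N]$. Put $d_{N+1}(X)=0$, and write $d_i$ when $X$ is empty. For $i<N$, deleting $P_{\pi(1)}$ from the conditioning in $d_{i+1}(X)$ cannot decrease it, and the resulting average is $d_i(X)$. Hence
\[
d_1(X)\ge d_2(X)\ge\dots\ge d_{N+1}(X)=0 .
\]
Set $a_t=d_t-d_{t+1}\ge0$. Then $\frac1N\sum_iH(P_i)=d_1=\sum_ta_t$, and the chain rule gives $H(P_{[N]})=\sum_id_i=\sum_tta_t$.

Suppose that every $t$ shares determine $X$. Expanding $H(X)=I(X;P_{\pi(1)},\dots,P_{\pi(t)})$ by the chain rule and averaging over $\pi$ gives
\begin{equation}\label{eq:key}
H(X)=\sum_{i\le t}\bigl(d_i-d_i(X)\bigr).
\end{equation}
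Also $d_{t+1}(X)=d_{t+1}$: for $t<N$ the conditioning shares already determine $X$, and for $t=N$ both sides are $0$. So $d_i(X)\ge d_{t+1}$ for $i\le t$, and
\[
H(X)\le\sum_{i\le t}(d_i-d_{t+1})=\sum_{i\le t}ia_i .
\]
Taking $X=(\cS_1,\dots,\cS_t)$, whose entropy is $\sum_{i\le t}M_i$ by independence, proves \eqref{eq:A2}.

Suppose in addition that $X$ is independent of every $t-1$ shares. The terms of \eqref{eq:key} with $i<t$ add up to the average of $I(X;P_{\pi(1)},\dots,P_{\pi(t-1)})$, which is $0$. Therefore
\[
H(X)=d_t-d_t(X)\le d_t-d_{t+1}=a_t .
\]
Taking $X=S_{t,j}$ proves \eqref{eq:A1}. Under the strong condition we may take $X=\cS_t$, which gives $M_t\le a_t$.

\subsection{Proof of Theorem \ref{thm:ach}}\label{app:ach}

All secrets and shares are linear in the coefficients of $f_1,\dots,f_N$.

\emph{Independence of the secrets.} The pair $(f_t,R_{t-1})$ lists the $M_t+r_t$ coefficients of $g_t$, and $(\cS_t,R_t)$ lists its values at $M_t+r_t$ distinct points. So these two pairs are in bijection. By induction, $(f_1,\dots,f_N)$ is in bijection with $(\cS_1,\dots,\cS_N,R_N)$, which is therefore uniform on $\F_q^{M+r_N}$. Thus the secrets are independent and $H(S_{t,j})=s_{t,j}$. A dealer who is given the secrets draws $R_N$ uniformly and inverts this bijection.

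\emph{Decoding.} Let $|A|\ge t$. We recover $g_1,\dots,g_t$ from $P_A$ in turn. At step $v\le t$ we know $R_{v-1}$ and at least $va_v$ values of $g_v$. By \eqref{eq:chain} we know as many values of $f_v$. These determine $f_v$, and hence $g_v$, $\cS_v$ and $R_v$. In particular $P_{[N]}$ determines all the $f_v$, so $H(P_{[N]})=\sum_vva_v$.

\emph{Security.} Fix $t$. For each $v\ge t$, let $Y_v$ list the values of $g_v$ at no more than $va_v$ distinct points. Given $f_1,\dots,f_{v-1}$, the polynomial $g_v$ is $f_v$ plus a fixed polynomial, so $Y_v$ is uniform by interpolation. Since $Y_t,\dots,Y_{v-1}$ are functions of $f_1,\dots,f_{v-1}$, induction on $v$ gives:
\begin{quote}
$(*)$ The entries of $Y_t,\dots,Y_N$ are independent uniform symbols, and they are jointly independent of $(f_1,\dots,f_{t-1})$.
\end{quote}
Now let $|A|<t$. Let $X=S_{t,j}$, or let $X=(\cS_t,\dots,\cS_N)$ if the pair is strongly admissible. In both cases $X$ contains at most $a_v$ values of $g_v$ for each $v\ge t$. Take $Y_v$ to be the values of $g_v$ that occur in $X$ or in $P_A$. There are at most $a_v+(t-1)a_v\le va_v$ of them, so $(*)$ applies. The variable $X$ consists of some entries of $Y_t,\dots,Y_N$, while $P_A$ is a function of the other entries and of $f_1,\dots,f_{t-1}$. Hence $X$ is independent of $P_A$.

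\emph{Share entropy.} Apply $(*)$ with $t=1$ and with $Y_v$ the $a_v$ values of $g_v$ held by participant $i$. This gives $H(P_i)=\sum_va_v$.

\begin{thebibliography}{99}
\bibitem{shamir} A. Shamir, ``How to share a secret,'' \emph{Commun. ACM}, vol. 22, 1979.
\bibitem{stinson} D. R. Stinson, ``An explication of secret sharing schemes,'' \emph{Des. Codes Cryptogr.}, vol. 2, 1992.
\bibitem{blundo} C. Blundo, A. De Santis, and U. Vaccaro, ``Randomness in distribution protocols,'' \emph{Inf. Comput.}, vol. 131, 1996.
\bibitem{desantis} A. De Santis and B. Masucci, ``Multiple ramp schemes,'' \emph{IEEE Trans. Inf. Theory}, vol. 45, 1999.
\bibitem{mceliece} R. J. McEliece and D. V. Sarwate, ``On sharing secrets and Reed--Solomon codes,'' \emph{Commun. ACM}, vol. 24, 1981.
\bibitem{karnin} E. D. Karnin, J. W. Greene, and M. E. Hellman, ``On secret sharing systems,'' \emph{IEEE Trans. Inf. Theory}, vol. 29, 1983.
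\bibitem{herranz} J. Herranz, A. Ruiz, and G. S\'aez, ``New results and applications for multi-secret sharing schemes,'' \emph{Des. Codes Cryptogr.}, vol. 73, 2014.
\bibitem{wlk} J. Wu, N. Liu, and W. Kang, ``Multiple threshold schemes under the weak secure condition,'' arXiv:2312.05737, 2023.
\bibitem{han} T. S. Han, ``Nonnegative entropy measures of multivariate symmetric correlations,'' \emph{Inf. Control}, vol. 36, 1978.
\bibitem{chen} Q. Chen and R. W. Yeung, ``Partition-symmetrical entropy functions,'' arXiv:1407.7405.
\bibitem{farras} O. Farr\`as, T. B. Hansen, T. Kaced, and C. Padr\'o, ``On the information ratio of non-perfect secret sharing schemes,'' \emph{Algorithmica}, vol. 79, 2017.
\bibitem{guo} T. Guo, C. Tian, T. Liu, and R. W. Yeung, ``Weakly secure symmetric multilevel diversity coding,'' arXiv:2006.05839, 2020.
\bibitem{parakh} A. Parakh and S. Kak, ``Space efficient secret sharing for implicit data security,'' \emph{Inf. Sci.}, vol. 181, 2011.
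\bibitem{huang} W. Huang, M. Langberg, J. Kliewer, and J. Bruck, ``Communication efficient secret sharing,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, 2016.
\end{thebibliography}
\end{document}
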